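\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathbb X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\up}{\overline p}
\newcommand{\lp}{\underline p}
\newcommand{\bPhi}{\overline\Phi}

\title{Finite-sample validity of imprecise Dirichlet process tests\\ for smooth functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The imprecise Dirichlet process (IDP) replaces a single Dirichlet process prior by the class of all those with strength at most $s$. We show that this gives frequentist error control at every sample size, for nonlinear functionals of any number of independent samples. The functional must be smooth with bounded derivatives, and its influence function must reach beyond the tested value by a fixed margin. Its asymptotic variance may be zero. There are then constants $c,C$, depending only on the smoothness, the margin and the number of samples, such that the IDP test has level $\alpha<1/2$ whenever $s\ge C$ and $\log(1/\alpha)\le c(s+v)$. Here $v$ is a variance that is proportional to the sample size in nondegenerate problems. Thus a strength of order $\log(1/\alpha)$ always suffices, and in nondegenerate problems one fixed strength suffices down to exponentially small levels. With a margin on both sides, at the boundary of the hypothesis $\alpha$ lies between the probability that the test rejects and the probability that it rejects or is indeterminate. The results cover every parameter defined by a bounded kernel, tested at an interior value of its range, including $P(X\le Y)$, the signed-rank parameter and Kendall's tau. For Lipschitz functionals the credible intervals have asymptotically the length of the Wald interval. The constants are not evaluated numerically.
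\end{abstract}

\section{Introduction}

A Dirichlet process (DP) prior (Ferguson, 1973) is specified by a strength and a base measure. Benavoli, Mangili, Ruggeri and Zaffalon (2014) proposed to leave the base measure free, and to report the smallest and the largest posterior probability of a hypothesis. They called this model the imprecise Dirichlet process (IDP) and used it to build a test on $P(X\le Y)$. The test takes a decision when all the priors agree and is indeterminate otherwise. They intended it as the first of a family of IDP versions of the classical nonparametric tests.

Their frequentist justification has two parts. The first is asymptotic normality of the posterior. This does not distinguish the IDP from a single DP, or from the Bayesian bootstrap of Rubin (1981), whose asymptotic theory is also well understood (Lo, 1987; Weng, 1989). The second is experimental: in their simulations, tossing a coin in the indeterminate cases gave a test whose size was close to the nominal level. This suggests that the imprecision is large enough to cover the entire calibration error of the posterior. Is that true at a fixed sample size, and for every distribution?

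For the mean of a bounded variable it is. With strength one, the upper probability is the statistic of Gaffke (2005), and Vlassis and Thomas (2026) proved his conjecture that it is a valid p-value. Ming et al.\ (2026) established the efficiency of the resulting interval, and Zhu and Duchi (2026) proved the validity of related statistics by duality. These results concern a linear functional. For $P(X\le Y)$, the usual tests under unequal distributions (Brunner and Munzel, 2000; Chung and Romano, 2016) control the level asymptotically. Conservative and efficient intervals can be built for the purpose, as Romano and Wolf (2000) did for the mean, but this does not tell us whether a given posterior probability can be trusted.

In this paper we answer the question for smooth nonlinear functionals with bounded derivatives. We need one further condition, which we call a \emph{margin}: to first order, a point mass must be able to move the functional a fixed distance past the tested value. For a parameter defined by a bounded kernel, a margin is always available at interior values of the range. Under these conditions we prove the following, for levels $\alpha<1/2$.

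First, a strength of order $\log(1/\alpha)$ makes the IDP test valid for all sample sizes. No lower bound on the variance is needed, and the samples may be arbitrarily unbalanced. Second, in nondegenerate problems the strength need not depend on the level, as long as the level is not smaller than $e^{-cN}$, where $N$ is the smallest sample size. Third, with a margin on both sides, the indeterminate outcomes are frequent enough to bring the size up to exactly $\alpha$. We also show that the margin cannot be dropped and that, for Lipschitz functionals, validity has no first-order cost.

The second statement is the delicate one. A bounded number of prior observations changes a posterior tail probability $\alpha\approx e^{-z^2/2}$ by a relative amount of order $z/\sqrt N$. This is too little to absorb the absolute error $1/\sqrt N$ of a Berry--Esseen bound (Chen and Shao, 2007), or the relative error $z^3/\sqrt N$ of a moderate deviation theorem (Shao and Zhou, 2016). We therefore compare the posterior distribution directly with the sampling distribution, through a change of measure that has the same normalizing factor for both.

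Several ingredients are classical. Tilting followed by a normal approximation is the method of Cram\'er (1938). Our tilted weights are those of empirical likelihood (Owen, 1988), and the use of a signed root comes from saddlepoint theory (Lugannani and Rice, 1980). Conditioning on part of the sample is a standard device for $U$-statistics (Callaert and Janssen, 1978).

\section{Dirichlet process}

We observe $k$ independent samples. Sample $a$ consists of $n_a$ independent observations from a distribution $P_a$ on a standard Borel space $\X_a$. We label the samples so that $N=n_1=\min_a n_a$. Let $\X$ be the disjoint union of the $\X_a$, and regard $P=(P_1,\dots,P_k)$ as a measure on $\X$ with mass one on each component. For a measure $\mu$ with positive finite mass on each component, $[\mu]$ denotes its componentwise normalization. The total variation norm is $\|\cdot\|$.

We write $\Pr$ and $E$ for unconditional probability and expectation. The letters $\cP$ and $\cE$ denote probability and expectation given the data.

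Let the $k$ distributions have independent priors $Dp(s_a,G_a)$, with strengths $s_a$ and base probability measures $G_a$. Let $Q=(Q_1,\dots,Q_k)$ be a draw from the posterior. We use two standard representations (Ferguson, 1973; see also Benavoli et al., 2014, Section 2).
\begin{description}
\item[(a)] $Q_a=w_0\rho+\sum_iw_i\delta_{X_i}$, where the sum is over sample $a$, the weights are $Dir(s_a,1,\dots,1)$, and $\rho\sim Dp(s_a,G_a)$ is independent of them.
\item[(b)] If $s_a$ is an integer, $Q_a$ is the normalization of
\[
\sum_iE_i\delta_{X_i}+\sum_{l=1}^{s_a}E'_l\rho_l .
\]
Here $E_i,E_l'$ are standard exponential variables, $\rho_l\sim Dp(1,G_a)$ has mean $G_a$, and all are independent.
\end{description}

\section{Prior ignorance and validity}

\begin{definition}
The IDP with strength $s$ is the class of the above priors with $0<s_a\le s$ and arbitrary $G_a$. For a real measurable functional $T$ and a number $\theta$, we denote by $\up$ and $\lp$ the supremum and the infimum of $\cP[T(Q)\le\theta]$ over this class.
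\end{definition}

Smaller strengths are included, as they are in the test of Benavoli et al.\ (2014, Section 4). At level $\alpha$, the IDP test rejects the hypothesis $T(P)\le\theta$ if $\up<\alpha$, retains it if $\lp\ge\alpha$, and is indeterminate otherwise.

\subsection{Smooth functionals}

We ask for a second-order expansion at the true distribution. The remainder is measured by integrals of bounded kernels.

\begin{definition}\label{def:smooth}
Let $M\ge2$ be an integer. We call $T$ \emph{$M$-smooth at $P$} if there exist
\begin{itemize}
\item measurable functions $\psi$ on $\X$ and $\chi$ on $\X^2$, bounded by $M$, with $\int\psi\,dP_a=0$ for all $a$;
\item a probability space $(\mathbb U,\pi)$ and measurable kernels $f_j:\mathbb U\times\X^j\to[-1,1]$, $1\le j\le M$,
\end{itemize}
such that, with
$D(\nu)=\max_j\big\|\int f_j(u,\cdot)\,d\nu^{\otimes j}\big\|_{L^3(\pi(du))}^{1/j}$,
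\[
\Big|T(Q)-T(P)-\int\psi\,d(Q-P)-\int\chi\,d(Q-P)^{\otimes2}\Big|\le M\,D(Q-P)^3
\]
whenever $D(Q-P)\le1/M$.
\end{definition}

The function $\psi$ is the influence function of $T$.

\begin{example}\label{ex:smooth}
Let $U(P)=\int h\,d(P_1^{\otimes d_1}\otimes\dots\otimes P_k^{\otimes d_k})$ with $0\le h\le1$. Expanding the product writes $U(Q)-U(P)$ as a finite sum of integrals of bounded kernels against $(Q-P)^{\otimes j}$. So $U$ is $M$-smooth everywhere, with $M$ depending only on the degrees.

By Taylor's formula, $g(U_1,\dots,U_q)$ is also smooth at $P$ if $g$ has bounded derivatives up to order three near $(U_1(P),\dots,U_q(P))$; take $\pi$ uniform on $\{1,\dots,q\}$. This covers the win ratio and, for bounded data, correlation and regression coefficients, when their denominators are bounded away from zero.

With $f_1(u,x)=I_{\{x\le u\}}$ we obtain the functionals $\int g(F(u))\,\pi(du)$ of a distribution function $F$, for $g\in C^3[0,1]$.
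\end{example}

\subsection{Main result}

Put
\begin{equation}\label{eq:v}
v=N^2\sum_{a=1}^k\frac1{n_a}\int\psi^2\,dP_a .
\end{equation}
Then $v/N^2$ is the usual first-order variance of the plug-in estimate of $T(P)$. We have $N\int\psi^2dP_1\le v\le kM^2N$.

\begin{theorem}\label{th:main}
For every $k$, $M$ and $\delta>0$ there are constants $c,C>0$ with the following property. Let $T$ be $M$-smooth at $P$, let the sample sizes be arbitrary, and let $0<\alpha<1/2$. Suppose that
\begin{equation}\label{eq:range}
s\ge C,\qquad \log(1/\alpha)\le c\,(s+v).
\end{equation}
\begin{enumerate}
\item[(i)] If $T(P)\le\theta$ and $T(P)+\psi(x_0)\le\theta-\delta$ for some $x_0\in\X_1$, then $\Pr(\up\le\alpha)\le\alpha$.
\item[(ii)] If $T(P)\ge\theta$ and $T(P)+\psi(x_0)\ge\theta+\delta$ for some $x_0\in\X_1$, then $\Pr(\lp<\alpha)\ge\alpha$.
\end{enumerate}
\end{theorem}

All proofs are collected in the Appendix. We call $\delta$ the margin. The proof bounds $\up$ and $\lp$ by the posterior probability under one particular prior. If they are not measurable, (i) therefore holds for outer probability and (ii) for inner probability.

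After enlarging $C$, condition \eqref{eq:range} holds for all sample sizes as soon as $s\ge C\log(1/\alpha)$. With the fixed strength $s=C$, it holds for all $\alpha\ge e^{-cv}$.

When $T(P)=\theta$ and both margins are present, the theorem gives
\begin{equation}\label{eq:bracket}
\Pr(\text{reject})\le\alpha\le\Pr(\text{reject})+\Pr(\text{indeterminate}).
\end{equation}
So there is a coin, whose bias may depend on $P$, that gives rejection probability exactly $\alpha$ when it is tossed in the indeterminate cases. None of the determinate decisions has to be changed. This is a finite-sample counterpart of the experimental finding recalled in the Introduction.

\section{An application to hypothesis testing}

\subsection{Parameters defined by a kernel}

Let $T=U$ be as in Example \ref{ex:smooth}, with all $d_a\ge1$. Draw independent $Dir(s,1,\dots,1)$ weights for the $k$ samples, and discard the first weight of each. Let $A(h)$ be the integral of $h$ with each $P_a$ replaced by the remaining measure $\sum_iw_i\delta_{X_i}$. Define
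\[
p^+=\cP[A(h)\le\theta],\qquad p^-=\cP[1-A(1-h)\le\theta].
\]
Both can be computed by sampling from Dirichlet distributions.

\begin{corollary}\label{co:kernel}
Let $\delta\le\theta\le1-\delta$ and $0<\alpha<1/2$. There are $c,C$, depending only on $\delta$ and the degrees, such that under \eqref{eq:range}
\[
\Pr(p^+\le\alpha)\le\alpha\quad\text{if }T(P)\le\theta,
\qquad
\Pr(p^-<\alpha)\ge\alpha\quad\text{if }T(P)\ge\theta .
\]
This holds for every measurable kernel with values in $[0,1]$, every $P$ and all sample sizes.
\end{corollary}

For the Mann--Whitney kernel, with any convention on ties, $1-p^+$ and $1-p^-$ are the lower and upper probabilities of the IDP rank-sum test (Benavoli et al., 2014, Theorem 3 and Corollary 1). The kernel $I_{\{x+x'>0\}}$ gives a signed-rank test that does not assume symmetry. The concordance kernel gives a test on Kendall's tau that does not assume independence.

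\subsection{Credible bounds}

Writing $\up(\theta)$ for the upper probability at $\theta$, the lower IDP credible bound is
\[
\theta_\alpha=\inf\{\theta:\up(\theta)>\alpha\}.
\]
If $\theta_\alpha>T(P)$, then $\up(T(P))\le\alpha$. Theorem \ref{th:main}(i) therefore gives
\[
\Pr(\theta_\alpha\le T(P))\ge1-\alpha
\]
whenever $T$ is $M$-smooth at $P$, condition \eqref{eq:range} holds, and $\psi(x_0)\le-\delta$ for some $x_0\in\X_1$. Upper bounds are obtained by passing to $-T$.

\subsection{Choice of the prior strength $s$}

The strength in Theorem \ref{th:main} is independent of the sample sizes. It cannot be independent of the margin.

\begin{theorem}\label{th:lower}
Let $k=1$, let $\X=\{-1,0,1\}$, and let $P$ be uniform on $\{-1,1\}$. For $0\le\delta\le1$ put
\[
T(Q)=\Big(\int x\,dQ\Big)^2-\delta\,Q(\{0\}),\qquad\theta=T(P)=0 .
\]
There is an absolute constant $c>0$ such that, if $\delta s\le c\alpha^2$, then $\Pr(\up<\alpha)\to1$ as $N\to\infty$.
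\end{theorem}

This functional is $M$-smooth with an absolute $M$, and $\psi(0)=-\delta$. So validity requires a strength of order at least $1/\delta$, and without a margin no strength is enough.

\section{Asymptotic efficiency}

Let $\Phi$ be the standard normal distribution function, let $\bPhi=1-\Phi$, and define $z$ by $\bPhi(z)=\alpha$. For an observation $X_i$ of sample $a$, put
\[
\xi_i=(N/n_a)\,\psi(X_i).
\]
Sums over $i$ now run over all observations. The $\xi_i$ are independent and centered, $|\xi_i|\le M$, and $\sum_iE\xi_i^2=v$.

\begin{theorem}\label{th:eff}
Let $T$ be $M$-smooth at $P$, and suppose that $|T(Q)-T(Q')|\le M\|Q-Q'\|$ for all $Q,Q'$. Fix $s$ and $\alpha$. If the sample sizes grow so that $v\to\infty$, then
\[
\theta_\alpha=T(P)+\frac1N\sum_i\xi_i-z\frac{\sqrt v}N+o_p\Big(\frac{\sqrt v}N\Big).
\]
\end{theorem}

The equal-tailed IDP interval thus has length $(2z+o_p(1))\sqrt v/N$, like the Wald interval with known variance. This holds in particular for the strengths of Theorem \ref{th:main}.

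\section{Conclusions}

For smooth functionals with bounded derivatives and a margin, a prior strength that does not grow with the sample size turns the IDP into a valid frequentist procedure. In particular, one theorem covers the IDP versions of the rank-sum, signed-rank and Kendall tests. Inequality \eqref{eq:bracket} gives the indeterminate outcome a precise role: it covers the calibration error of the posterior.

Two questions remain open. Our constants are not evaluated, so we do not certify a small default such as $s=1$ for $P(X\le Y)$. We also have not shown that one strength works at the levels below $e^{-c(s+v)}$, which \eqref{eq:range} excludes.

\section{Appendix}

Throughout, $c$, $C$ and the constants in $O(\cdot)$ depend only on $k,M,\delta$ and may change from line to line. Numbered constants stay fixed. We write $E[Y;A]$ for $E[YI_A]$.

We use two classical inequalities for independent variables $Y_i$. If they are centered, with total variance $V$ and $E|Y_i|^3\le B\,EY_i^2$, the \emph{Berry--Esseen theorem} bounds the Kolmogorov distance between the law of their sum and $N(0,V)$ by $B/\sqrt V$. For a bounded function of total variation $a$, the two expectations then differ by at most $aB/\sqrt V$. Also, an interval of length $l$ has probability at most $(l+2B)/\sqrt V$.

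If $\sum_iE|Y_i|^j\le j!\,VB^{j-2}/2$ for all $j\ge2$, \emph{Bernstein's inequality} gives $|\sum_i(Y_i-EY_i)|\le\sqrt{2Vt}+Bt$ with probability at least $1-2e^{-t}$ (Boucheron, Lugosi and Massart, 2013, Theorem 2.10).

\subsection{Expansion of the functional}

\begin{lemma}\label{le:exp}
Let $K\ge1$ and
\[
\nu=\beta+\sum_ic_i(E_i\rho_i-E\rho_i),
\]
a finite sum. Here $\beta$ is a fixed signed measure, $0\le c_i\le1/K$ and $\sum_ic_i\le2k$. The $E_i$ are standard exponential variables, the $\rho_i$ are random positive measures of mass at most $2$, and all are independent. Let $1\le y\le K$, put $\varepsilon=\sqrt{y/K}$, and suppose that $\|\beta\|\le\varepsilon$.
\begin{enumerate}
\item[(a)] Let $j\le M$ and $|f|\le1$, and let each of $\nu^1,\dots,\nu^j$ be a sum of some of the terms of $\nu$, where $\beta$ counts as a term. Then
\[
\Big\|\int f\,d(\nu^1\otimes\dots\otimes\nu^j)\Big\|_{L^y}\le C\varepsilon^j .
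\]
In particular, after enlarging $C$, this integral exceeds $C\varepsilon^j$ in absolute value with probability at most $e^{-y}$.
\item[(b)] Let $T$ be $M$-smooth at $P$. There is a kernel $\chi'$, determined by $\psi,\chi,P$ and bounded by $C$, with the following property. If $\mu=P+\nu$ is a positive measure charging each component and $y\le cK$, then with probability at least $1-Ce^{-y}$,
\[
\Big|T([\mu])-T(P)-\int\psi\,d\nu-\int\chi'\,d\nu^{\otimes2}\Big|\le C\varepsilon^3 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\nu_i$ be the $i$th random term, so that $\|\nu_i\|\le2c_i(1+E_i)$. Take an even integer $q\in[y,y+2]$ and put $r=jq$. Expand the $q$th moment as a sum over $r$-tuples of terms. A tuple in which some $\nu_i$ occurs exactly once contributes zero. Bounding the others by their total variation norms shows that the moment is at most $r!$ times the coefficient of $t^r$ in
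\[
e^{t\|\beta\|}\prod_i\Big(1+\sum_{l\ge2}\frac{t^lE\|\nu_i\|^l}{l!}\Big).
\]
For $0<t\le K/4$ this series is at most $\exp(t\|\beta\|+Ct^2/K)$. Take $t=\sqrt{yK}/4$. Since $y\le r\le3jy$, the moment is at most $r^rt^{-r}e^{Cy}\le(C\varepsilon)^r$. The last assertion is Markov's inequality.

(b) We may assume $y\ge3$. Put $m_a=\nu(\X_a)$ and $\nu'_a=\nu|_{\X_a}-m_aP_a$. Then
\[
[\mu]-P=\sum_a\frac{\nu'_a}{1+m_a}.
\]
An integral against $\nu'_{a_1}\otimes\dots\otimes\nu'_{a_j}$ is an integral against $\nu^{\otimes j}$ of a kernel whose bound is at most $2^j$ times larger. By Jensen's inequality, (a) also bounds the $L^3(\pi)$ norm of such an integral.

Outside an event of probability $Ce^{-y}$, we therefore have $|m_a|\le C\varepsilon$, and all such integrals of $\psi$, $\chi$ and $f_j$ are bounded by $C\varepsilon$, $C\varepsilon^2$ and (in $L^3(\pi)$) $C\varepsilon^j$, respectively. If $c$ is small, then $|m_a|\le1/2$ and $D([\mu]-P)\le C\varepsilon\le1/M$. Definition \ref{def:smooth} gives
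\[
T([\mu])-T(P)=\int\psi\,d\nu-\sum_am_a\int\psi\,d\nu'_a+\sum_{a,a'}\int\chi\,d(\nu'_a\otimes\nu'_{a'})+O(\varepsilon^3).
\]
The two sums together are the integral of a fixed bounded kernel against $\nu^{\otimes2}$.
\end{proof}

In proving Theorem \ref{th:main} we may assume $\psi(x_0)\le0$ in case (i). Otherwise we replace $x_0$ by a point of $\X_1$ at which $\psi\le0$, which exists because $\psi$ is centered. Likewise we assume $\psi(x_0)\ge0$ in case (ii). We shall select one prior in the IDP and denote its posterior probability of $\{T\le\theta\}$ by $p_0$, so that $\lp\le p_0\le\up$. This prior is allowed to depend on $P$.

\subsection{Small variance}

\begin{lemma}\label{le:small}
There is $C_0$ such that both parts of Theorem \ref{th:main} hold with \eqref{eq:range} replaced by $s\ge1+\max\{v,\,C_0\log(1/\alpha)\}$.
\end{lemma}

\begin{proof}
Let $s_1=\lfloor s\rfloor$ and $K=N+s_1$, and let $\lambda>0$ be a small constant. Give every prior the strength $s_1$. Take $G_1=(1-\lambda)P_1+\lambda\delta_{x_0}$, and $G_a=P_a$ for $a>1$. Let $\mu$ be the measure in representation (b), divided on $\X_a$ by $n_a+s_1$.

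Under the joint law of the data and the posterior draw, $\nu=\mu-P$ has the form required in Lemma \ref{le:exp}, with $\beta=\lambda s_1(\delta_{x_0}-P_1)/K$. We may take $y=4\lambda^2s_1$. With probability at least $1-Ce^{-y}$,
\[
K(T([\mu])-\theta)=K(T(P)-\theta)+\lambda s_1\psi(x_0)+K\!\int\psi\,d(\nu-\beta)+O(\lambda^2s_1).
\]
Since $K\ge\lambda s_1$, the first two terms on the right add up to at most $-\delta\lambda s_1$ in case (i), and to at least $\delta\lambda s_1$ in case (ii).

The factor $K^2n_a/(n_a+s_1)^2$ is at most $4N^2/n_a$ if $s_1\le N$, and at most $2s_1$ otherwise. Hence Bernstein's inequality applies to the third term with $B=M$ and $V\le C(v+s_1)\le Cs_1$. That term is $O(\lambda^2s_1)$ with probability at least $1-2e^{-\lambda^4s_1}$.

Fix $\lambda$ so small that the errors are less than $\delta\lambda s_1$, and then take $C_0$ large. With joint probability at least $1-\alpha/2$, we have $T([\mu])<\theta$ in case (i) and $T([\mu])>\theta$ in case (ii). By Markov's inequality, in case (i) $\Pr(p_0\le\alpha)\le2E(1-p_0)\le\alpha$. In case (ii), $\Pr(p_0\ge\alpha)\le Ep_0/\alpha\le1/2$.
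\end{proof}

\subsection{Large variance}\label{sec:large}

We now prove both parts of Theorem \ref{th:main} under the conditions
\begin{equation}\label{eq:large}
s\ge s_0,\qquad v\ge v_0,\qquad\log(1/\alpha)\le\kappa_1^2v/4 .
\end{equation}
The three parameters are chosen after all other constants, in this order: a large integer $s_0$, a small number $\kappa_1\le1/(8M)$, and a large number $v_0$. No other constant in this subsection depends on them. Since $v\le kM^2N$, taking $v_0$ large also makes $N$ large. Put
\[
\tau=\sqrt v,\qquad \ell=z^2/2,\qquad\omega=e^{-\ell}/\tau,\qquad H=\delta s_0/2 .
\]
We shall show that all errors are $O(\omega)$, whereas the prior changes the rejection probability by at least $cH\omega$.

Let $m(x)=e^{x^2/2}\bPhi(x)$. For a standard normal $G$ we have $m(x)=E[e^{-xG};G>0]$. It follows that $m(x)\ge c/(1+x)$ and $|m'(x)|\le C/(1+x)^2$ for $x\ge0$. Consequently,
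\begin{equation}\label{eq:mills}
m\big(x(1+O(t))\big)=m(x)+O(1/\tau)\qquad\text{if }0\le t\le\min\{2\kappa_1,\,Cx/\tau\}.
\end{equation}
Note that $\alpha=e^{-\ell}m(z)$.

\medskip\noindent\textit{Step 1: the two changes of measure.}
For $0\le t\le2\kappa_1$ let
\[
L(t)=\sum_i\log(1+t\xi_i),\qquad S_t=\sum_i\frac{\xi_iE_i}{1+t\xi_i}.
\]
Given the data, $S_t$ has mean $L'(t)$ and variance $-L''(t)$. Rescaling the exponential variables gives, for $f\ge0$,
\begin{equation}\label{eq:posttilt}
\cE\big[f((E_i)_i)\big]=\cE\Big[e^{tS_t-L(t)}f\Big(\Big(\frac{E_i}{1+t\xi_i}\Big)_i\Big)\Big].
\end{equation}

Let $\Pr_t$ have density $e^{L(t)}$ with respect to $\Pr$, and let $E_t$ denote its expectation. The observations remain independent under $\Pr_t$, and $X_i$ has density $1+t\xi_i$ with respect to its original law. The function $E_tL(t)=\frac12t^2v(1+O(t))$ is continuous, and $\ell\le\log(1/\alpha)\le\kappa_1^2v/4$. So there is $\kappa\in(0,\kappa_1]$ with $E_\kappa L(\kappa)=\ell$, and
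\begin{equation}\label{eq:z}
z=\kappa\tau(1+O(\kappa)),\qquad \kappa\tau/2\le z\le2\kappa\tau .
\end{equation}
Define
\[
W=\frac{L(\kappa)-\ell}{\kappa},\qquad\Delta=W-L'(\kappa).
\]
For every event $A$ determined by the data,
\begin{equation}\label{eq:datatilt}
\Pr(A)=e^{-\ell}E_\kappa[e^{-\kappa W};A].
\end{equation}
Under $\Pr_\kappa$, $W$ is a sum of independent centered terms bounded by $C$, with variances $(1+O(\kappa))E\xi_i^2$. Since $E_\kappa L'(\kappa)=0$, $\Delta$ is also a sum of independent centered terms. These are bounded by $C\kappa$ and have total variance at most $C\kappa^2v$.

Split each sample into three parts whose sizes differ by at most one. Let block $b$, for $b=1,2,3$, consist of the $b$th parts of all samples. Each block accounts for between $v/4$ and $v/2$ of $\sum_iE\xi_i^2$. Let $\mathcal G$ be the event that the sum of the $\xi_i^2$ over each block lies in $[v/8,v]$. Bernstein's inequality gives $\Pr(\mathcal G^c)\le Ce^{-cv}$. On $\mathcal G$,
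\begin{equation}\label{eq:curv}
v/5\le-L''(t)\le6v\qquad(0\le t\le2\kappa_1).
\end{equation}

\medskip\noindent\textit{Step 2: the prior and the remainder.}
Select the prior $Dp(s_0,\delta_{x_0})$ for the first sample and $Dp(1,P_a)$ for the others. Let $\eta$ be the prior part of the measure in representation (b), divided on $\X_a$ by $n_a$. Put
\[
\mu=\eta+\sum_a\frac1{n_a}\sum_{i\text{ in sample }a}\frac{E_i\,\delta_{X_i}}{1+\kappa\xi_i},
\qquad Y=N(T([\mu])-\theta),\qquad S=S_\kappa .
\]
By \eqref{eq:posttilt},
\begin{equation}\label{eq:p0}
p_0=\cE[e^{\kappa S-L(\kappa)};Y\le0].
\end{equation}
The two changes of measure cancel in $\mu$, because $E_\kappa[\delta_{X_i}/(1+\kappa\xi_i)]=P_a$. Thus, under $\Pr_\kappa$, Lemma \ref{le:exp} applies to $\nu=\mu-P$ with $K=N$ and $\beta=E\eta$. Here $\|\beta\|\le(s_0+k)/N\le N^{-1/2}$. Write
\[
Y=S+\Big\{N(T(P)-\theta)+N\!\int\psi\,d\eta\Big\}+N\!\int\chi'\,d\nu^{\otimes2}+R .
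\]

Let $\Gamma$ be the sum of the $s_0$ exponential variables of the first prior, and $\Gamma'$ the sum of those of the other priors. Put $R_0=M(s_0/2-\Gamma)_++M\Gamma'$. As $N\ge s_0$, the term in braces is at most $-H+R_0$ in case (i), and at least $H-R_0$ in case (ii). The tail of $R_0$ is exponential uniformly in $s_0$, because $\Pr(\Gamma<s_0/2-u)\le e^{s_0/2-u}2^{-s_0}\le e^{-u}$.

Next split $\nu$ into $\eta$ and the contributions of the three blocks. Each of the sixteen resulting quadratic terms omits at least one block. We can therefore group the quadratic part as $R_1+R_2+R_3$, where $R_b$ involves neither the observations nor the exponential variables of block $b$. Set
\[
Z_0=|R|,\quad Z_1=R_0+|R_1|,\quad Z_2=|R_2|,\quad Z_3=|R_3|,\quad Z=\max_{0\le b\le3}Z_b .
\]
Then
\begin{equation}\label{eq:Y}
Y\le S-H+4Z\ \text{ in case (i)},\qquad Y\ge S+H-4Z\ \text{ in case (ii)}.
\end{equation}
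There is $c_0>0$ such that, for $1\le u\le N$,
\begin{equation}\label{eq:Ztail}
\Pr\nolimits_\kappa(Z_b>u)\le Ce^{-2c_0u}\quad(b=1,2,3),\qquad
\Pr\nolimits_\kappa(Z_0>u)\le Ce^{-2c_0u}/N .
\end{equation}
The first bound follows from Lemma \ref{le:exp}(a). For the second, use Lemma \ref{le:exp}(b) with $y=cu^{2/3}N^{1/3}$, and note that $u^{2/3}N^{1/3}\ge(u+N^{1/3})/2$.

We summarize these errors by one function of the data. Let $\Delta_b$ be the part of $\Delta$ coming from block $b$, with $\Delta_4=\Delta_1$. Define
\begin{align*}
\Lambda_b&=\log\cE\big[e^{c_0(Z_b\wedge N)}\big]+\min\Big\{\frac{\Delta_{b+1}^2}{\kappa v},\,v\Big\}\qquad(b=1,2,3),\\
\Lambda_0&=\log\Big(1+\tau\,\cE\big[e^{c_0(Z_0\wedge N)};Z_0>1\big]\Big),
\end{align*}
and $\Lambda=\max\{1,\Lambda_0,\dots,\Lambda_3\}$. For $b\ge1$, $\Lambda_b$ does not depend on block $b$. For $u\ge1$,
\begin{equation}\label{eq:Ltail}
\Pr\nolimits_\kappa(\Lambda_b>u)\le Ce^{-cu}\quad(b=1,2,3),\qquad
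\Pr\nolimits_\kappa(\Lambda_0>u)\le Ce^{-u}/\tau .
\end{equation}
For the logarithmic terms this follows from \eqref{eq:Ztail}, Markov's inequality and $\tau/N\le C/\tau$. For the remaining term, Bernstein's inequality gives, when $u\le v$,
\[
\Pr\nolimits_\kappa(\Delta_b^2>\kappa vu)\le2\exp\big(-c\min\{u/\kappa,\sqrt{vu/\kappa}\}\big)\le2e^{-cu}.
\]

Fix $c_1\in(0,1)$ with $c_1kM^2\le c_0/2$, and let $\mathcal A=\mathcal G\cap\{\Lambda\le c_1v\}$. On $\mathcal A$,
\begin{equation}\label{eq:Delta}
\Delta^2\le9\kappa v\Lambda,\qquad\Lambda\le c_0N/2 .
\end{equation}
We have $E_\kappa e^{-2L(\kappa)}=\prod_iE(1+\kappa\xi_i)^{-1}\le e^{2\kappa^2v}$. By the Cauchy--Schwarz inequality and \eqref{eq:Ltail},
\begin{equation}\label{eq:bad}
\Pr(\mathcal A^c)\le Ce^{-cv}+Ce^{\kappa^2v-cv}\le\omega .
\end{equation}

\medskip\noindent\textit{Step 3: the posterior quantile of the linear part.}
Let $F(y)=\cP[\sum_i\xi_iE_i\le y]$. The next lemma places the $\alpha$-quantile of $F$ within $O(\Lambda)$ of $W$.

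\begin{lemma}\label{le:linear}
There is $C_2$ such that, on $\mathcal A$,
\[
F(W+C_2\Lambda)\ge\alpha+2\omega,\qquad F(W-C_2\Lambda)\le\alpha-2\omega .
\]
\end{lemma}

\begin{proof}
Given $y$, let $t$ maximize $L(t)-ty$ on $[0,2\kappa_1]$. Let $J\ge0$ be the maximum and $r=\sqrt{2J}$. We first show that
\begin{equation}\label{eq:saddle}
|F(y)-\bPhi(r)|\le Ce^{-r^2/2}/\tau\qquad\text{if }0<t<2\kappa_1 .
\end{equation}
In this case $L'(t)=y$. Put $V=-L''(t)$. By \eqref{eq:posttilt}, \eqref{eq:curv} and the Berry--Esseen theorem,
\[
F(y)=e^{-J}\cE[e^{t(S_t-y)};S_t\le y]=e^{-J}\big(m(t\sqrt V)+O(1/\tau)\big).
\]
A termwise expansion gives $J=L(t)-tL'(t)=\frac12t^2V(1+O(t))$. Now \eqref{eq:mills} yields \eqref{eq:saddle}. The lower bound on $F(y)$ in \eqref{eq:saddle} also holds if $t=0$, since then $r=0$ and $y\ge L'(0)$.

\emph{First inequality.} Let $C_1\ge180$ be a large constant and $w=C_1\Lambda$. Suppose first that $w\le\kappa v/20$, and take $y=W+w$. Then $L(\kappa)-\kappa y=\ell-\kappa w$ and $y-L'(\kappa)=\Delta+w$. By \eqref{eq:curv} and \eqref{eq:Delta},
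\[
J\le\ell-\kappa w+\frac{5(\Delta+w)^2}{2v}\le\ell-\kappa w+45\kappa\Lambda+\frac{\kappa w}4\le\ell-\frac{\kappa w}2 .
\]
Hence $z-r\ge(\ell-J)/z\ge C_1/(4\tau)$. Also $|\Delta|\le\kappa v/20$, so that $L'(2\kappa_1)-y\le|\Delta|-\kappa_1v/5<0$ and $t<2\kappa_1$.

Since $z\le2\kappa_1\tau$, the function $\bPhi(x)-Ce^{-x^2/2}/\tau$ has derivative at most $-e^{-\ell}/4$ on $[0,z]$. It follows from \eqref{eq:saddle} that $F(y)\ge\alpha+(C_1/16-C)\omega$. Fix $C_1$ so that this is at least $\alpha+2\omega$. By monotonicity, any $C_2\ge C_1$ will do in this case.

Suppose instead that $w>\kappa v/20$. Then $\kappa v\le C\Lambda$ and $|\Delta|\le C\Lambda$, so
\[
L'(0)\le W+|\Delta|+6\kappa v\le W+C\Lambda .
\]
For large $C_2$, the point $W+C_2\Lambda$ exceeds the mean $L'(0)$ of $S_0$ by at least $C_2/2$. As $\tau\ge C_2$, the Berry--Esseen theorem gives
\[
F(W+C_2\Lambda)\ge\frac12+\frac{cC_2-C}\tau\ge\frac12+\frac2\tau\ge\alpha+2\omega .
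\]

\emph{Second inequality.} Now let $w=C_2\Lambda$ and $y=W-w$. Then $J\ge L(\kappa)-\kappa y=\ell+\kappa w>0$, so $t>0$.

If $t=2\kappa_1$, then \eqref{eq:curv} gives $J\ge\ell+\kappa_1^2v/10$. By \eqref{eq:posttilt}, $F(y)\le e^{-J}\le\omega$. This suffices, because $\alpha\ge ce^{-\ell}/(1+2\kappa_1\tau)\ge3\omega$.

If $t<2\kappa_1$, then \eqref{eq:curv} and \eqref{eq:Delta} give
\[
J\ge\ell+\kappa w+\frac{(w-\Delta)^2}{12v}\ge\ell+\frac{\kappa w}2+\frac{w^2}{24v}.
\]
By \eqref{eq:z}, $r\ge z+w/(4\tau)\ge z+C_2/(4\tau)$. On $[z,z+C_2/(4\tau)]$ the normal density is at least $e^{-\ell}/6$, since $\kappa_1$ is small and $v_0$ is large. So \eqref{eq:saddle} gives $F(y)\le\alpha-(C_2/24-C)\omega$, which is enough for large $C_2$.
\end{proof}

\noindent\textit{Step 4: restoring the nonlinear part.}

\begin{lemma}\label{le:decision}
There is $C_4$ such that the following holds on $\mathcal A$. In case (i), $W\le H-C_4\Lambda$ implies $p_0>\alpha$. In case (ii), $W\ge-H+C_4\Lambda$ implies $p_0<\alpha$.
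\end{lemma}

\begin{proof}
Let $C_3\ge C_2$ be large, and put $u=C_3\Lambda$ and $C_4=C_2+C_3$. By \eqref{eq:posttilt}, $F(y)=\cE[e^{\kappa S-L(\kappa)};S\le y]$. We compare this with \eqref{eq:p0}.

In case (i), take $y=W+C_2\Lambda\le H-u$ and $\mathcal B=\{S\le y,\,Y>0\}$. By \eqref{eq:Y}, on $\mathcal B$ we have $H-4Z<S\le H-u$.

In case (ii), take $y=W-C_2\Lambda\ge-H+u$ and $\mathcal B=\{S>y,\,Y\le0\}$. On $\mathcal B$ we have $-H+u<S\le-H+4Z$.

By Lemma \ref{le:linear}, in either case it is enough to prove
\begin{equation}\label{eq:err}
\cE[e^{\kappa S-L(\kappa)};\mathcal B]\le\omega .
\end{equation}
Put $x=H$ in case (i) and $x=-H$ in case (ii). On $\mathcal B$ we have $Z>u/4$, $|S-x|\le4Z$ and $S-W\le4Z$. The last of these gives $e^{\kappa S-L(\kappa)}\le e^{-\ell+4\kappa Z}$.

For $b\ge1$, condition on the data and on all posterior variables except the exponential variables of block $b$. This fixes $Z_b$, while $S$ retains variance at least $cv$. By the Berry--Esseen theorem, the conditional probability of $|S-x|\le4Z_b$ is at most $C(1+Z_b)/\tau$. Splitting according to which $Z_b$ is largest, and using $4\kappa\le c_0/4$, we get
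\begin{align*}
\cE[e^{4\kappa Z};\mathcal B,\,Z<N]
&\le\frac C\tau\sum_{b=1}^3\cE\big[(1+Z_b)e^{4\kappa Z_b};\,u/4<Z_b<N\big]+\cE\big[e^{4\kappa Z_0};\,u/4<Z_0<N\big]\\
&\le\frac C\tau\,e^{\Lambda-c_0u/8}.
\end{align*}
For large $C_3$ this is at most $1/(2\tau)$. So $\{Z<N\}$ contributes at most $\omega/2$ to \eqref{eq:err}.

For the rest, note that on $\mathcal A$
\[
\cE[e^{2\kappa S-2L(\kappa)}]=\prod_i(1-\kappa^2\xi_i^2)^{-1}\le e^{6\kappa^2v},
\qquad
\cP[Z\ge N]\le4e^{\Lambda-c_0N}\le4e^{-c_0N/2}.
\]
By the Cauchy--Schwarz inequality, $\{Z\ge N\}$ contributes at most $2e^{3\kappa^2v-c_0N/4}\le\omega/2$.
\end{proof}

\noindent\textit{Step 5: the sampling probability.}
Let $x=\pm H$. We may assume $\kappa_1H\le1$ and $\tau\ge H$. We claim that
\begin{equation}\label{eq:window}
\Pr(|W-x|\le C_4\Lambda)\le C\omega .
\end{equation}
By \eqref{eq:datatilt}, the left side is at most $e^{1-\ell}E_\kappa[e^{\kappa C_4\Lambda};|W-x|\le C_4\Lambda]$. Either $\Lambda=\Lambda_0>1$, or $\Lambda$ equals $\Lambda'_b=\max\{1,\Lambda_b\}$ for some $b\ge1$. In the second case, condition on the observations outside block $b$. This fixes $\Lambda_b'$, while $W$ retains variance at least $cv$. The expectation is therefore at most
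\[
E_\kappa[e^{\kappa C_4\Lambda_0};\Lambda_0>1]+\frac C\tau\sum_{b=1}^3E_\kappa\big[\Lambda'_b\,e^{\kappa C_4\Lambda'_b}\big].
\]
For small $\kappa_1$ this is at most $C/\tau$, by \eqref{eq:Ltail}. This proves \eqref{eq:window}.

Let $\sigma$ be the standard deviation of $W$ under $\Pr_\kappa$. Then $\sigma=\tau(1+O(\kappa))$ and $\kappa\sigma=z(1+O(\kappa))$. By the Berry--Esseen theorem and \eqref{eq:mills},
\[
E_\kappa[e^{-\kappa W};W>x]=m(z)-\int_0^{x/\sigma}e^{-\kappa\sigma u}\,d\Phi(u)+O(1/\tau).
\]
The integral has the sign of $x$ and absolute value at least $cH/\tau$. Thus, by \eqref{eq:datatilt},
\[
\Pr(W>H)\le\alpha-(cH-C)\omega,\qquad\Pr(W>-H)\ge\alpha+(cH-C)\omega .
\]
Together with Lemma \ref{le:decision}, \eqref{eq:bad} and \eqref{eq:window}, this yields
\begin{align*}
\Pr(p_0\le\alpha)&\le\alpha-(cH-C)\omega\quad\text{in case (i)},\\
\Pr(p_0<\alpha)&\ge\alpha+(cH-C)\omega\quad\text{in case (ii)}.
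\end{align*}
Choose $s_0$ so that $cH\ge C$, and then $\kappa_1$ and $v_0$ as required above. Both parts of Theorem \ref{th:main} follow under \eqref{eq:large}.

\subsection{Proofs of the stated results}

\noindent\textit{Proof of Theorem \ref{th:main}:}
Assume \eqref{eq:range}, with $C\ge\max\{s_0,4v_0,2\}$ and $c\le\kappa_1^2/8$. If \eqref{eq:large} holds, Section \ref{sec:large} applies. Otherwise $v\le v_0+4\kappa_1^{-2}\log(1/\alpha)$. Substituting this in \eqref{eq:range} gives
\[
\log(1/\alpha)\le2c(s+v_0)\le4cs .
\]
If $c$ is small enough, both $v$ and $C_0\log(1/\alpha)$ are then at most $s/2$, and Lemma \ref{le:small} applies. \qed

\medskip\noindent\textit{Proof of Corollary \ref{co:kernel}:}
Adjoin two points $x^-,x^+$ of probability zero to $\X_1$. Set $h=0$ if some argument is $x^-$. Set $h=1$ if some argument is $x^+$ and none is $x^-$. The functional remains smooth by Example \ref{ex:smooth}, and
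\[
T(P)+\psi(x^-)=(1-d_1)T(P)\le0,\qquad T(P)+\psi(x^+)=T(P)+d_1(1-T(P))\ge1 .
\]
So Theorem \ref{th:main} applies on the enlarged space.

By representation (a), every posterior draw satisfies $A(h)\le T(Q)\le1-A(1-h)$, where $A$ is computed with the strengths $s_a$ of the prior. Both $A(h)$ and $A(1-h)$ decrease stochastically as these strengths increase to $s$. Therefore $p^-\le\lp\le\up\le p^+$, and the result follows. \qed

\medskip\noindent\textit{Proof of Theorem \ref{th:lower}:}
With probability tending to one, each of the values $\pm1$ is observed at least $N/4$ times. Consider such a sample, with $N\ge\max\{s,4\}$, and any prior in the IDP. The posterior variables $w=Q(\{0\})$ and $B=Q(\{1\})/(1-w)$ are independent, and $\cE w\le s/N$. The variable $B$ has a Beta law with both parameters in $[N/4,2N]$, so its density is at most $C\sqrt N$, with $C$ absolute.

If $T(Q)\le0$, then $w>1/2$ or $|B-1/2|\le\sqrt{\delta w}$. Hence, uniformly over the priors,
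\[
\cP[T(Q)\le0]\le2s/N+C\sqrt{\delta s}.
\]
For small $c$ and large $N$, the right side is less than $\alpha$. \qed

\medskip\noindent\textit{Proof of Theorem \ref{th:eff}:}
Let $Q^0$ be the Bayesian bootstrap draw, obtained from representation (b) without the prior part. By representation (a), any posterior draw $Q$ can be coupled with $Q^0$ so that $\cE\|Q-Q^0\|\le2ks/N$. Thus
\[
\cP\big[N|T(Q)-T(Q^0)|>u\big]\le2Mks/u
\]
for all priors and all data. Lemma \ref{le:exp}, with $\beta=0$, gives $N(T(Q^0)-T(P))=\sum_i\xi_iE_i+O_p(1)$ under the joint law. Moreover $\sum_i\xi_i^2/v\to1$ in probability, since its variance is at most $M^2/v$. By the Berry--Esseen theorem, for each fixed $x$,
\[
\up\Big(T(P)+\frac{\sum_i\xi_i+x\sqrt v}N\Big)\to\Phi(x)\quad\text{in probability}.
\]
Since $\up(\theta)$ is nondecreasing, taking $x$ on either side of $-z$ proves the theorem. \qed

\section*{References}
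\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Benavoli, A., Mangili, F., Ruggeri, F., Zaffalon, M., 2014. Imprecise Dirichlet process with application to the hypothesis test on the probability that $X\le Y$. arXiv:1402.2755.

Boucheron, S., Lugosi, G., Massart, P., 2013. \emph{Concentration Inequalities}. Oxford University Press.

Brunner, E., Munzel, U., 2000. The nonparametric Behrens--Fisher problem: asymptotic theory and a small-sample approximation. \emph{Biometrical Journal} 42.

Callaert, H., Janssen, P., 1978. The Berry--Esseen theorem for $U$-statistics. \emph{Annals of Statistics} 6.

Chen, L.H.Y., Shao, Q.-M., 2007. Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} 13.

Chung, E., Romano, J.P., 2016. Asymptotically valid and exact permutation tests based on two-sample $U$-statistics. \emph{Journal of Statistical Planning and Inference} 168.

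Cram\'er, H., 1938. Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es. \emph{Actualit\'es Scientifiques et Industrielles} 736.

Ferguson, T.S., 1973. A Bayesian analysis of some nonparametric problems. \emph{Annals of Statistics} 1.

Gaffke, N., 2005. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Mathematical Methods of Statistics} 14.

Lo, A.Y., 1987. A large sample study of the Bayesian bootstrap. \emph{Annals of Statistics} 15.

Lugannani, R., Rice, S., 1980. Saddle point approximation for the distribution of the sum of independent random variables. \emph{Advances in Applied Probability} 12.

Ming, J., Ramdas, A., Shen, Y., Wang, R., Waudby-Smith, I., 2026. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Owen, A.B., 1988. Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75.

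Romano, J.P., Wolf, M., 2000. Finite sample nonparametric inference and large sample efficiency. \emph{Annals of Statistics} 28.

Rubin, D.B., 1981. The Bayesian bootstrap. \emph{Annals of Statistics} 9.

Shao, Q.-M., Zhou, W.-X., 2016. Cram\'er type moderate deviation theorems for self-normalized processes. \emph{Bernoulli} 22.

Vlassis, N., Thomas, P.S., 2026. An exact distribution-free test for means of nonnegative random variables. Preprint.

Weng, C.-S., 1989. On a second-order asymptotic property of the Bayesian bootstrap mean. \emph{Annals of Statistics} 17.

Zhu, Y., Duchi, J.C., 2026. Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

\endgroup
\end{document}
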